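# The exact spectral tail of the time-lagged covariance estimator for Wigner–Lévy assets, and the error of the free Lévy approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-Hermitian time-lagged covariance estimator is studied for $N\times T$ IID returns, real or complex, with a bounded density and the tail $\mathbb P(|\xi|>x)\sim x^{-\alpha}$, $0<\alpha<2$. For $N/T\to r\in(0,\infty)$ and lags $1\le t=o(T)$, the limiting fraction of eigenvalues of modulus above $R$ is proven to behave as $\mathcal C_\alpha r^2R^{-2\alpha}\log R$ when $R\to\infty$, with an explicit constant. The relation from which Jarosz obtained the free Lévy approximation is shown to predict a tail of order at least $R^{-2\alpha/(4-\alpha)}$, for every equal-time spectrum with the correct tail exponent. No approximation of this type can therefore give the right decay; for $\alpha=3/2$ the two exponents are $3$ and $6/5$. The existence of the limit and its independence of the skewness are established along the way.

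## I. INTRODUCTION

An eigenvalue of a lagged covariance matrix is evidence of temporal correlation only if pure noise would not have put it there. For data of infinite variance the noise spectrum is unbounded, so the relevant benchmark is its tail. Jarosz [1] proposed to compute this spectrum by replacing independent Lévy returns with free Lévy matrices (Sec. I A). This paper finds the tail for independent returns, and bounds from below the error of every approximation of that type (Sec. I B).

### A. The estimator and its free Lévy approximation

#### 1. Wigner–Lévy returns

*Model.* Let $\mathbf R$ be an $N\times T$ matrix of independent copies of a variable $\xi$. It is assumed throughout that $\xi$ has a bounded density on $\mathbb R$ or on $\mathbb C$, and that
$$\mathbb P(|\xi|>x)\sim x^{-\alpha}\quad(x\to\infty),\qquad 0<\alpha<2. \tag{1}$$
Up to scale, this covers stable laws of any skewness and location, complex variables with IID stable real and imaginary parts, and Student laws with fewer than two degrees of freedom.

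*Estimators.* Put $\mathbf X=T^{-1/\alpha}\mathbf R$ and $D_{ab}=\delta_{a+t,b}$, where the sum $a+t$ may or may not be taken modulo $T$. The equal-time covariance estimator (ETCE) is $\mathbf X\mathbf X^\dagger$. The time-lagged covariance estimator (TLCE) and its thermodynamic limit are
$$\mathbf c=\mathbf X\mathbf D\mathbf X^\dagger,\qquad N,T\to\infty,\quad N/T\to r\in(0,\infty),\quad 1\le t=o(T). \tag{2}$$

#### 2. Earlier results

*The free Lévy approximation.* Section II C 3 of [1] uses the "$N$-transform conjecture" to express a rotationally symmetric TLCE spectrum through the limiting spectrum $\rho$ of the ETCE. Let $E(R)$ be the predicted fraction of eigenvalues with $|z|>R$ (this is $-M$ in [1]). The relation reads
$$E=\int\frac{x^2}{x^2+y^2}\,\rho(\mathrm dx),\qquad y^2=R^2\Big(\frac1{rE}-1\Big). \tag{3}$$
The conjecture is a theorem for $R$-diagonal operators [2], and its use for genuinely free Lévy matrices is not questioned here.

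In Sec. III B 8 of [1] the resulting curves are compared with simulations of IID Lévy returns. Moderate discrepancies are reported. The simulations are also seen to be nearly insensitive to the skewness, unlike the curves. The true spectrum is left undetermined.

*Rigorous results.* The Gaussian spectrum of [1] was rederived by Nowak and Tarnowski [3]. It was proven for complex entries with a finite fourth moment by Bose and Hachem [4] and by Yao and Yuan [5], and it has compact support. For fat tails, the literature on lagged estimators treats the largest singular values [6].

For real entries obeying (1), Belinschi, Dembo and Guionnet [7] proved that the ETCE has a limiting spectrum, with $\rho([x,\infty))$ asymptotic to a positive multiple of $x^{-\alpha/2}$.

The closest work is that of Bordenave, Caputo and Chafaï [8] on a single square matrix with IID fat-tailed entries (cf. [9] for elliptic and self-normalized variants). Its singular values have a power tail, while its eigenvalue density decays like $|z|^{2(\alpha-1)}\mathrm e^{-\alpha|z|^\alpha/2}$. This already shows that rotational symmetry alone does not imply the $N$-transform conjecture. The TLCE turns out to follow neither this behavior nor (3).

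### B. Results

#### 1. The tail

**Theorem.** *Assume a bounded density, (1) and (2).*

*(a) The empirical eigenvalue distribution of $\mathbf c$ converges weakly, in probability, to a rotationally symmetric probability measure $\mu$ which depends only on $\alpha$ and $r$.*

*(b) The function $\mathcal E(R)=\mu(\{|z|>R\})$ satisfies, as $R\to\infty$,*
$$\mathcal E(R)\sim\mathcal C_\alpha\,r^2\,\frac{\log R}{R^{2\alpha}},\qquad \mathcal C_\alpha=\frac{\pi\alpha^2}{4}\tan\Big(\frac{\pi\alpha}4\Big)\frac{\Gamma(\alpha/4)^4}{\Gamma(\alpha/2)^2}. \tag{4}$$

Part (b) is the main result. Part (a) is needed to state it, and explains the insensitivity to skewness observed in [1]. For the value $\alpha=3/2$ used there, $\mathcal C_\alpha\approx89.7$. If the tail in (1) is $Ax^{-\alpha}$, scaling multiplies (4) by $A^4$. For $\alpha>1$ the law $\mu$ has a finite variance, although the returns do not.

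#### 2. A lower bound on the error of Eq. (3)

**Corollary.** *Let $\rho$ be any probability measure on $[0,\infty)$ with $\liminf_{x\to\infty}x^{\alpha/2}\rho([x,\infty))>0$, and let $E(R)>0$ solve (3). There is $c>0$ such that, for large $R$,*
$$E(R)\ge cR^{-2\alpha/(4-\alpha)},\qquad \frac{E(R)}{\mathcal E(R)}\ge c\,\frac{R^{2\alpha(3-\alpha)/(4-\alpha)}}{\log R}. \tag{5}$$

The error thus cannot be removed by tuning the range or the skewness, nor even by inserting the exact ETCE spectrum of [7]. Table I collects the tails.

| Spectrum | Mass beyond $R$ | Source |
|---|---|---|
| TLCE, complex entries, finite fourth moment | zero for large $R$ | [4, 5] |
| Square IID Lévy matrix | faster than any power | [8] |
| ETCE, IID Lévy returns | $R^{-\alpha/2}$ | [7] |
| TLCE as predicted by (3) | at least $R^{-2\alpha/(4-\alpha)}$ | Eq. (5) |
| TLCE, IID Lévy returns | $R^{-2\alpha}\log R$ | Eq. (4) |

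TABLE I. Tails of the limiting spectra, up to constants.

*Heuristic origin of the exponent.* The following picture is not used in the proofs. An entry of $\mathbf X$ of size $L$ meets its own conjugate in $\mathbf X^\dagger\mathbf X\mathbf D$ and produces a step of weight $L^2$. Such steps have density $L^{-\alpha}$, and the best single step linking two of them has weight about $1/L$. Two steps therefore gain a factor $L$, which suggests eigenvalues of size $R\approx L^{1/2}$ with density $R^{-2\alpha}$.

*Methods and plan.* Section II derives master equations and proves part (a), with the help of the Appendix. It follows the tree method of [8], which goes back to the cavity computation of Cizeau and Bouchaud [10]. In [8] the recursion closes on a scalar. Here the delay matrix adds infinite chains to the tree, and each chain carries a random continued fraction of Dyson's type [11]. Section III solves the coupled system at large $R$.

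## II. MASTER EQUATIONS

### A. Outline

#### 1. Basic quantities

*Hermitization.* For $\mathbf A=z-\mathbf c$ and $\eta>0$, let
$$\mathcal G=\begin{pmatrix}\eta&\mathbf A\\-\mathbf A^\dagger&\eta\end{pmatrix}^{-1}=\begin{pmatrix}\eta(\mathbf A\mathbf A^\dagger+\eta^2)^{-1}&-\mathbf A(\mathbf A^\dagger\mathbf A+\eta^2)^{-1}\\ \mathbf A^\dagger(\mathbf A\mathbf A^\dagger+\eta^2)^{-1}&\eta(\mathbf A^\dagger\mathbf A+\eta^2)^{-1}\end{pmatrix}. \tag{6}$$
Its norm is at most $1/\eta$. Let $\nu_{N,z}$ be the empirical distribution of the singular values of $\mathbf A$. Singular values are ordered as $s_1\ge s_2\ge\cdots$, and $C,c$ denote positive constants which may change from line to line.

*Stable sums.* Put $\kappa=\alpha/2$ and $\lambda(\mathrm dw)=\kappa w^{-1-\kappa}\mathrm dw$ on $(0,\infty)$. Let $(w_j)$ and $(\hat w_j)$ be Poisson processes of intensities $\lambda$ and $r\lambda$. The sum $S=\sum_jw_j$ has the Laplace transform $\exp(-\Gamma(1-\kappa)x^\kappa)$. The following facts are standard:
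$$\mathbb P(S>x)\sim x^{-\kappa},\qquad \mathbb ES^y=\Gamma(1-\kappa)^{y/\kappa}\frac{\Gamma(1-y/\kappa)}{\Gamma(1-y)}\quad(-\infty<y<\kappa), \tag{7}$$
$$\sum_jw_jY_j\overset d=(\mathbb EY^\kappa)^{1/\kappa}S,\qquad \sum_j\hat w_jY_j\overset d=(r\,\mathbb EY^\kappa)^{1/\kappa}S. \tag{8}$$
In (8) the $Y_j\ge0$ are IID and independent of the Poisson points.

#### 2. The equations

The unknowns are the laws of a variable $u\in(0,\infty)$ and of a matrix
$$\mathbf G=\begin{pmatrix}p&-g\\g&q\end{pmatrix},\qquad p,q,g\in[0,1/\eta],\qquad (p,q,g)\overset d=(q,p,g).$$
They are required to satisfy
$$\boldsymbol\Sigma=\begin{pmatrix}H&-b\\b&H'\end{pmatrix}=\sum_j\hat w_j\mathbf G_j, \tag{9a}$$
$$u\overset d=H'+\frac{b^2u}{1+Hu}, \tag{9b}$$
$$\mathbf K=(1+\boldsymbol\Lambda\boldsymbol\Sigma)^{-1}\boldsymbol\Lambda,\qquad \boldsymbol\Lambda=\operatorname{diag}(u,v), \tag{9c}$$
$$\mathbf G\overset d=\Big(\mathbf Z+\sum_jw_j\mathbf K_j\Big)^{-1},\qquad \mathbf Z=\begin{pmatrix}\eta&R\\-R&\eta\end{pmatrix}. \tag{9d}$$
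Here $v$ is a copy of $u$, and $u,v,\boldsymbol\Sigma$ are independent. The $\mathbf G_j$ and $\mathbf K_j$ are IID copies of $\mathbf G$ and $\mathbf K$, independent of the Poisson points.

**Proposition.** *For each $z\ne0$, the measure $\nu_{N,z}$ converges weakly in probability to a deterministic law $\nu_R$ which depends only on $\alpha$, $r$ and $R=|z|$. For all $R,\eta>0$, the system (9) has a solution with*
$$\mathbb Ep=\int\frac{\eta\,\nu_R(\mathrm ds)}{s^2+\eta^2},\qquad \mathbb Eg=\Phi_\eta'(R),\qquad \Phi_\eta(R)\equiv\frac12\int\log(s^2+\eta^2)\,\nu_R(\mathrm ds). \tag{10}$$

Uniqueness of the solution will not be needed.

### B. Derivation

*Step 0: Truncation.* Let $n(\mathbf M,y)$ be the number of singular values of $\mathbf M$ above $y$, divided by $N$. Both $n(\mathbf M+\mathbf M',y+y')$ and $n(\mathbf M\mathbf M',yy')$ are at most $n(\mathbf M,y)+n(\mathbf M',y')$.

By (1), for all $x>0$,
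$$T\,\mathbb P(|X_{11}|>x)\le Cx^{-\alpha},\qquad T\,\mathbb E\big[|X_{11}|^2;|X_{11}|\le x\big]\le Cx^{2-\alpha}.$$
Hence the norm of a row of $\mathbf X$ exceeds $x$ with probability at most $Cx^{-\alpha}$. Concavity gives $\operatorname{Tr}(\mathbf X\mathbf X^\dagger)^{\kappa/2}\le\sum_i[(\mathbf X\mathbf X^\dagger)_{ii}]^{\kappa/2}$, so
$$\mathbb E\,n(\mathbf X,y)\le Cy^{-\kappa},\qquad \mathbb E\,n(\mathbf c,y^2)\le Cy^{-\kappa}. \tag{11}$$

Let $\mathbf X_\delta$ retain the entries with $\delta<|X_{ia}|^2\le1/\delta$, and put $\mathbf c_\delta=\mathbf X_\delta\mathbf D\mathbf X_\delta^\dagger$. These matrices also obey (11). The discarded large entries form a matrix of expected rank at most $CN\delta^\kappa$. The small ones form a matrix of expected squared Hilbert–Schmidt norm at most $CN\delta^{1-\kappa}$. Thus, for all $y,L>0$,
$$\mathbb E\,n(\mathbf c-\mathbf c_\delta,2y)\le C\big(\delta^\kappa+\delta^{1-\kappa}L^2y^{-2}+L^{-\kappa}\big).$$
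By the resolvent identity, replacing $\mathbf c$ with $\mathbf c_\delta$ changes the normalized trace of each block of (6) by an amount which tends to zero in $L^1$ as $\delta\to0$, uniformly in $N$.

*Step 1: The tree.* Form a graph on the assets $i$ and the times $a$. Join $i$ to $a$, with weight $|X_{ia}|^2$, when $(\mathbf X_\delta)_{ia}\neq0$, and draw an oriented edge $a\to a'$ when $D_{aa'}=1$. Let $\lambda_\delta$ be the restriction of $\lambda$ to $(\delta,1/\delta]$.

Explore a ball of fixed radius around an asset. The number of vertices met is tight, and each newly revealed nonzero entry has an asymptotically uniform position. Since $t=o(T)$, the probability of closing a cycle or reaching an end of the time series tends to zero. By (1) and the Poisson limit theorem, the ball converges in law to that of the following tree:

(i) An asset has time children, whose weights form a Poisson process of intensity $\lambda_\delta$.

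(ii) Each such child lies on its own two-sided infinite oriented chain of times.

(iii) Every time on a chain has asset children, whose weights form a Poisson process of intensity $r\lambda_\delta$.

The balls around two distinct assets are asymptotically independent.

On a tree, diagonal unitary changes of basis can assign an arbitrary phase to every edge. One may therefore make the entries of $\mathbf X_\delta$ nonnegative and replace $\mathbf D$ by $(z/R)\mathbf D$. After a global phase is extracted, $\mathbf A$ becomes $R-\mathbf c$ with
$$\mathbf c=\sum_{a\to a'}x_ax_{a'}^{\mathrm T},$$
where $x_a$ is the now real column at time $a$. The skewness and $\arg z$ have dropped out.

*Step 2: Convergence of the resolvent.* The expected size of the $k$-th generation grows at most exponentially, while Poisson tails decay faster than exponentially. By the Borel–Cantelli lemma, the degrees within distance $k$ of the root are almost surely $O(k)$. A forest with bounded weights and maximal degree $d$ has operator norm $O(\sqrt d)$.

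Consequently the $k$-th power of $\left(\begin{smallmatrix}0&\mathbf A\\\mathbf A^{\mathrm T}&0\end{smallmatrix}\right)$ maps a basis vector to one of norm at most $(Ck)^k$, with $C$ depending on the tree and the vector. By Nelson's analytic vector theorem [12, Thm. X.39], this operator is essentially self-adjoint on finitely supported vectors.

Convergence on a common core implies strong resolvent convergence [12, Thm. VIII.25(a)]. Hence the $2\times2$ block of $\mathcal G(\mathbf c_\delta)$ at a given asset converges in law to the root block $\mathbf G$ of the tree. For complex $z$, this holds up to a phase in the off-diagonal entries. The same theorem allows the tree and its subtrees to be approximated by finite truncations.

By exchangeability and asymptotic independence, the normalized block traces of $\mathcal G(\mathbf c_\delta)$ converge in $L^2$ to constants. By Step 0, those of $\mathcal G(\mathbf c)$ converge in $L^1$ to the limits of these constants as $\delta\to0$. With the tightness (11), this proves $\nu_{N,z}\to\nu_R$.

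The function $(2N)^{-1}\mathbb E\log\det(\mathbf A\mathbf A^\dagger+\eta^2)$ then converges to $\Phi_\eta(|z|)$, again by (11). For $z=R$, its derivative is $N^{-1}\mathbb E\operatorname{Re}\operatorname{Tr}\mathcal G_{21}$, which is Lipschitz in $R$ uniformly in $N$. Therefore $\mathbb Ep$ and $\mathbb Eg$ on the tree tend to the values (10) as $\delta\to0$.

*Step 3: Recursion.* Work first on a finite truncation. For a real vector $x$, write $\mathcal G[x]=(1_2\otimes x)^{\mathrm T}\mathcal G\,(1_2\otimes x)$, a $2\times2$ matrix. Cutting an edge $a\to a'$ gives $\mathbf c=\mathbf c_1\oplus\mathbf c_2+x_ax_{a'}^{\mathrm T}$. Define
$$u_{a'}=\mathcal G(\mathbf c_2)[x_{a'}]_{22}\ge0,\qquad v_a=\mathcal G(\mathbf c_1)[x_a]_{11}\ge0.$$
By the Schur complement formula, eliminating the second component adds $\operatorname{diag}(u_{a'},0)\otimes x_ax_a^{\mathrm T}$ to $\mathcal G(\mathbf c_1)^{-1}$. Eliminating the first adds $\operatorname{diag}(0,v_a)\otimes x_{a'}x_{a'}^{\mathrm T}$ to $\mathcal G(\mathbf c_2)^{-1}$.

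For a time $a$, let $\boldsymbol\Sigma_a=\sum_j\hat w_j\mathbf G_j$, where the $\mathbf G_j$ are the root blocks of the subtrees hanging from its asset children. Along the forward and backward half-chains, the rank-one update formula gives respectively
$$u_a=H_a'+\frac{b_a^2u_{a'}}{1+H_au_{a'}},\qquad v_{a'}=H_{a'}+\frac{b_{a'}^2v_a}{1+H'_{a'}v_a}.$$

Now take a time child $a$ of the root, of weight $w$. Eliminating both half-chains adds $\boldsymbol\Lambda\otimes x_ax_a^{\mathrm T}$. Eliminating next the subtrees of its asset children leaves at the root the term
$$w\big[\boldsymbol\Lambda-\boldsymbol\Lambda\boldsymbol\Sigma(1+\boldsymbol\Lambda\boldsymbol\Sigma)^{-1}\boldsymbol\Lambda\big]=w\mathbf K.$$
Explicitly,
$$\mathbf K=\frac1{(1+Hu)(1+H'v)+b^2uv}\begin{pmatrix}u(1+H'v)&buv\\-buv&v(1+Hu)\end{pmatrix}. \tag{12}$$
Induction on the depth shows that $g\ge0$.

Letting the depth grow proves (9) with $\lambda_\delta$ in place of $\lambda$, and with $u\ge0$. Reversing all chains preserves the law of the tree and transposes $\mathbf c$. Hence $u\overset d=v$ and $(p,q,g)\overset d=(q,p,g)$.

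*Step 4: Removing the truncation.* Let $\delta\to0$ along a sequence for which the bounded matrix $\mathbf G$ converges in law. Then $\boldsymbol\Sigma$ converges in law to (9a). Since $\mathbb Ep$ has a positive limit, $H,H'>0$ almost surely in the limit. The right side of (9b) is at most $H'+b^2/H$, so the laws of $u$ are tight. Along a subsequence, (9b) and (9c) pass to the limit by continuity, and the limit has $u>0$.

For (9d), the Laplace exponent of the entries $(11),(22),(12)$ of $\sum_jw_j\mathbf K_j$ is the expectation of
$$\int\big(1-\mathrm e^{-w(y_1K_{11}+y_2K_{22}+y_3K_{12})}\big)\lambda_\delta(\mathrm dw)\le C\min(\|\mathbf K\|,1/\delta)^\kappa,\qquad y_i\ge0.$$
It suffices to show that this bound is uniformly integrable. One has $\|\mathbf K\|\le1/\min(H,H')$, by considering the symmetric part of $\boldsymbol\Lambda^{-1}+\boldsymbol\Sigma$ (and by continuity if $uv=0$).

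Choose $c_0\in(0,1)$ with $\mathbb P(p\ge c_0)\ge c_0$ for small $\delta$. The event $H\le y$ excludes all Poisson points with $\hat w_j>y/c_0$ and $p_j\ge c_0$. Thus $\mathbb P(H\le y)\le C\exp(-cy^{-\kappa})$ for $y\ge\delta$, and likewise for $H'$. This gives the uniform integrability and proves the Proposition. ∎

### C. From the master equations to the eigenvalues

#### 1. Proof of part (a)

Girko's Hermitization lemma is used in the form of [13, Lemma 4.3]. Suppose that for almost every $z$ the measures $\nu_{N,z}$ converge weakly in probability to a deterministic law, and that $\log s$ is uniformly integrable for them in probability. Then the eigenvalue distribution converges weakly in probability to a probability measure $\mu$, and $\int\log|z-\zeta|\,\mu(\mathrm d\zeta)$ equals the integral of $\log s$ against that law for almost every $z$.

The convergence is given by the Proposition. Uniform integrability follows from (11) at infinity and from the Appendix at zero. The limiting potential depends only on $\alpha$, $r$ and $|z|$, which proves (a). ∎

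#### 2. The radial distribution

By the Cauchy–Binet formula, $\det(\mathbf A\mathbf A^\dagger+\eta^2)$ is a sum of squared moduli of polynomials in $z$. Its logarithm is therefore subharmonic, and so $\Phi_\eta$ is convex in $\log R$.

As $\eta\downarrow0$, $\Phi_\eta$ decreases to $\int\log s\,\nu_R(\mathrm ds)$, which is finite by Lemma 2 of the Appendix. This limit equals $\int\log\max(R,|\zeta|)\,\mu(\mathrm d\zeta)$ almost everywhere, hence everywhere by continuity. Derivatives of convex functions converge wherever the limit is differentiable. Thus, at each continuity point of $\mathcal E$,
$$\lim_{\eta\to0}(1-R\,\mathbb Eg)=\mathcal E(R),\qquad \lim_{\eta\to0}\eta\,\mathbb Ep=\nu_R(\{0\})=0. \tag{13}$$

#### 3. A sum rule

Equation (12) gives $K_{11}=u/(1+u\tilde v)$ with $\tilde v=H+b^2v/(1+H'v)$. By (9b) and the symmetry, $\tilde v$ is an independent copy of $u$. The entry $K_{22}$ is analogous, so
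$$(K_{11},u)\overset d=(K_{22},v)\overset d=\Big(\frac u{1+uv},\,u\Big). \tag{14}$$

For independent $\mathbf G$ and $\mathbf K$, put
$$I=\int\mathbb E\operatorname{Tr}\big[w\mathbf K\mathbf G(1+w\mathbf K\mathbf G)^{-1}\big]\,\lambda(\mathrm dw).$$
This is unchanged when $\mathbf G$ and $\mathbf K$ are exchanged.

Take the expected traces of the identities $(\mathbf Z+\sum_jw_j\mathbf K_j)\mathbf G=1$ and $(\boldsymbol\Lambda^{-1}+\sum_j\hat w_j\mathbf G_j)\mathbf K=1$. All terms are nonnegative. By the Mecke formula, an expected sum over Poisson points equals the intensity integral with one extra point inserted. Using (14), one obtains
$$2=2\eta\,\mathbb Ep+2R\,\mathbb Eg+I,\qquad 2=2\,\mathbb E\frac1{1+uv}+rI.$$
With $\psi(y)=y/(1+y)$, elimination of $I$ yields
$$r\,(1-R\,\mathbb Eg-\eta\,\mathbb Ep)=\mathbb E\,\psi(uv). \tag{15}$$

## III. SOLUTION AT LARGE RADIUS

### A. Outline

Let $R\to\infty$ along any sequence of continuity points of $\mathcal E$. This suffices, since $\mathcal E$ is monotone. By (13), one can choose $\eta=\eta(R)\le R^{-10}$ so that $\epsilon\equiv1-R\,\mathbb Eg$ satisfies
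$$\epsilon=\mathcal E(R)+O(R^{-10})\to0,\qquad r\epsilon=\mathbb E\psi(uv)+O(R^{-10}). \tag{16}$$

Write $\mathbf G^{-1}=\left(\begin{smallmatrix}Q&B\\-B&P\end{smallmatrix}\right)$ and $\Delta=B^2+PQ$. Then $p=P/\Delta$ and $g=B/\Delta$, and $B\ge R$ by (9d) and (12). Define three positive scales,
$$\tau^\kappa=r\,\mathbb Eg^\kappa,\qquad h^\kappa=r\,\mathbb Ep^\kappa,\qquad \sigma^\kappa=\mathbb E\Big(\frac u{1+uv}\Big)^\kappa. \tag{17}$$
By (8) and (14),
$$b\overset d=\tau S,\qquad H\overset d=H'\overset d=hS,\qquad P\overset d=Q\overset d=\eta+\sigma S. \tag{18}$$
The scale $\sigma$ is finite because $u/(1+uv)\le1/v$, and $v$ dominates $hS$ stochastically. The variables in (18) are dependent, but only their marginal laws will be used.

Two constants will appear. Put $m=\mathbb ES^{\kappa/2}$ and, for $a>\kappa/2$,
$$J(a)=\int_0^\infty y^{-\kappa/2}\,\mathrm d\big(\psi(y)^a\big)=\frac\kappa2\,\frac{\Gamma(a-\kappa/2)\Gamma(\kappa/2)}{\Gamma(a)}.$$
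Equation (7) and the reflection formula give
$$c_1\equiv m\,\mathbb E[S^{-\kappa/2}]\,J(\kappa)=\frac{\sin(\pi\kappa/2)}2\frac{\Gamma(\kappa/2)^2}{\Gamma(\kappa)},\qquad c_2\equiv m^2J(1)=\frac{\pi\kappa}{4\cos(\pi\kappa/2)}\frac{\Gamma(\kappa/2)^2}{\Gamma(\kappa)}. \tag{19}$$

The goal is to prove the four relations
$$\tau^\kappa\sim rR^{-\kappa}, \tag{20a}$$
$$\sigma^\kappa\sim c_1\tau^\kappa, \tag{20b}$$
$$r\epsilon\sim2c_2(h\tau)^\kappa, \tag{20c}$$
$$h^\kappa\sim4\kappa r\,\sigma^\kappa R^{-2\kappa}\log R. \tag{20d}$$
Together they give $\epsilon\sim8\kappa c_1c_2\,r^2R^{-4\kappa}\log R$. Since $8\kappa c_1c_2=\mathcal C_\alpha$, this is (4).

### B. Proof of part (b)

*Step 1: A priori bounds.* One has $0\le Rg\le R/\sqrt\Delta\le1$ and $\mathbb E(1-Rg)=\epsilon\to0$. This proves (20a). Markov's inequality also gives, for every $\delta>0$,
$$\mathbb P\big(\Delta>(1+\delta)R^2\big)\le C_\delta\,\epsilon. \tag{21}$$
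As $\Delta\ge R^2+PQ$, it follows that $PQ/R^2\to0$ in probability. By (18), this forces $(\eta+\sigma)/R\to0$.

Next,
$$Rp\le\min(P/R,\,R/Q)\le(P/R)^{3/4}(R/Q)^{1/4}.$$
Both $P/(\eta+\sigma)$ and $Q/(\eta+\sigma)$ lie stochastically between $\min(1,S)$ and $\max(1,S)$. Hölder's inequality and (7) therefore give
$$Rh\le C\Big(\frac{\eta+\sigma}R\Big)^{1/2}\to0. \tag{22}$$
In particular, $h=o(\tau)$.

*Step 2: Typical and rare values of $u$.* Let $\preceq$ denote the stochastic order. Take IID copies $\boldsymbol\Sigma_n$ of $\boldsymbol\Sigma$, and put $\Pi_n=b_0\cdots b_{n-1}$, with $\Pi_0=1$. Fix $\theta=0.9\kappa$. Then $\mathbb E\Pi_n^\theta=(\tau^\theta\,\mathbb ES^\theta)^n$, which decays geometrically for large $R$.

Iterate (9b), dropping its denominator. The remainder $\Pi_n^2u$ tends to zero in probability, so
$$hS\preceq u\preceq\sum_{n\ge0}\Pi_n^2H_n'. \tag{23}$$
The right side is a random series of Kesten's type [14]. The sum of its terms with $n\ge1$, divided by $h$, has a moment of order $\theta/2$ bounded by $C\tau^\theta$. Hence
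$$u/h\to S\quad\text{in law}. \tag{24}$$

The right side of (9b) increases with $u$. Inserting the lower bound of (23) gives
$$hu\succeq\frac{h^2b^2S}{1+hHS},$$
with $S$ independent of $\boldsymbol\Sigma$. For $x,\delta>0$, therefore,
$$\mathbb P(hu>x)\ge\mathbb P\big(h^2b^2S>x(1+\delta S)\big)-\mathbb P(hH>\delta).$$
The last term is $O(h^{2\kappa})=o((h\tau)^\kappa)$. In the first term, condition on $S$, apply (7) to $b$, and use Fatou's lemma. Letting $\delta\to0$ afterwards gives
$$\liminf\,(h\tau)^{-\kappa}\,\mathbb P(hu>x)\ge m\,x^{-\kappa/2}. \tag{25}$$
By monotonicity, $x$ may be replaced on the left by any sequence converging to it.

*Step 3: Lower bounds.* Put $V=v/h$. By (24), it can be realized so that $V\to S$ almost surely. Since $u$ and $v$ are independent,
$$h^\kappa\sigma^\kappa=\mathbb E\Big[V^{-\kappa}\int_0^\infty\mathbb P(hu>y/V\mid V)\,\mathrm d\big(\psi(y)^\kappa\big)\Big].$$
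Restriction to the disjoint events $\{u>1\ge v\}$ and $\{v>1\ge u\}$ similarly gives
$$\mathbb E\psi(uv)\ge2\,\mathbb E\Big[\mathbf 1_{V\le1/h}\int_0^\infty\mathbb P\big(hu>\max(h,y/V)\mid V\big)\,\mathrm d\psi(y)\Big].$$
Fatou's lemma and (25) now yield
$$\sigma^\kappa\ge(c_1-o(1))\tau^\kappa,\qquad \mathbb E\psi(uv)\ge(2c_2-o(1))(h\tau)^\kappa. \tag{26}$$

In particular $\sigma\ge c/R$, so $\eta=o(\sigma)$. By (18) and (21), the inequalities $P\ge c\sigma$ and $\Delta\le2R^2$ hold together with probability at least $1/2$. Since $p=P/\Delta$, it follows that
$$h\ge cR^{-3}. \tag{27}$$

*Step 4: Upper bounds.* The function $u/(1+uv)$ decreases with $v$, while $\psi$ and $\psi^\kappa$ are increasing and subadditive. Let $Y_n=h^2SS'\,\Pi_n^2$, where $S,S'$ are independent copies of $S$, independent of $\Pi_n$. Then (23) implies
$$h^\kappa\sigma^\kappa\le\sum_{n\ge0}\mathbb E\big[S'^{-\kappa}\psi(Y_n)^\kappa\big],\qquad \mathbb E\psi(uv)\le\sum_{n\ge0}(n+1)\,\mathbb E\psi(Y_n). \tag{28}$$
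The terms fall into three groups.

(i) For $n=1$, one has $\mathbb P(Y_1>y\mid S,S')\sim(h\tau)^\kappa(SS'/y)^{\kappa/2}$, and a constant multiple of the right side is an upper bound. By dominated convergence, the two terms are asymptotic to $c_1(h\tau)^\kappa$ and $2c_2(h\tau)^\kappa$.

(ii) For $n\ge2$, use $\psi(y)\le\psi(y)^\kappa\le y^{\theta/2}$. Both sums are $O(h^\theta\tau^{2\theta})$. Their ratio to $(h\tau)^\kappa$ is $O(h^{-0.1\kappa}\tau^{0.8\kappa})$, which is $O(R^{-\kappa/2})$ by (20a) and (27).

(iii) For $n=0$, use $\psi(y)\le\psi(y)^\kappa\le y^\theta$. Both terms are $O(h^{1.8\kappa})$.

Altogether, $\sigma^\kappa\le C\tau^\kappa+Ch^{0.8\kappa}\to0$. Now (22) improves to $h\le CR^{-3/2}$. Thus $h^{0.8}=o(\tau)$, and group (iii) is $o((h\tau)^\kappa)$ as well.

The bounds (28) therefore match (26). The error $O(R^{-10})$ in (16) is negligible by (27). This proves (20b) and (20c).

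*Step 5: The logarithm.* Put $W=R^2p/\sigma=(P/\sigma)(R^2/\Delta)$. Relation (20d) is equivalent to
$$\mathbb EW^\kappa=\int_0^\infty\kappa x^{\kappa-1}\,\mathbb P(W>x)\,\mathrm dx\sim4\kappa\log R.$$

For the upper bound, fix $\delta\in(0,1)$. Since $W\le P/\sigma\overset d=S+\eta/\sigma$, the range $x\le R^{4+\delta}$ contributes at most $(4+\delta+o(1))\kappa\log R$. Also, $W\le R^2/(\sigma Q)\preceq CR^4/S$. All negative moments of $S$ are finite, so the range $x>R^{4+\delta}$ contributes $o(1)$. Hence $\mathbb EW^\kappa\le(4\kappa+o(1))\log R$. With (20a)–(20c), this gives
$$\epsilon\le CR^{-4\kappa}\log R. \tag{29}$$

For the lower bound, (21) gives
$$\mathbb P(W>x)\ge\mathbb P\big(S>(1+\delta)x\big)-C_\delta\epsilon.$$
Integration over $x\le R^{4-\delta}$ yields
$$\mathbb EW^\kappa\ge\frac{4-\delta-o(1)}{(1+\delta)^\kappa}\,\kappa\log R-C_\delta\,\epsilon R^{(4-\delta)\kappa}.$$
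The last term tends to zero by (29). Letting $\delta\to0$ proves (20d), and completes the proof of the Theorem. ∎

### C. Proof of the Corollary

Put $y_1=R/\sqrt{rE}$. Then $y_1\ge y$, and $y_1\ge R/\sqrt r\to\infty$. For large $R$, Eq. (3) gives
$$E\ge\int\frac{x^2}{x^2+y_1^2}\,\rho(\mathrm dx)\ge\frac12\rho([y_1,\infty))\ge cR^{-\alpha/2}E^{\alpha/4}.$$
Solving for $E$ gives the first inequality in (5). Division by (4) gives the second. ∎

## IV. CONCLUSIONS

### A. Summary

For IID returns with a bounded density and tail index $\alpha<2$, the limiting spectrum of the TLCE has the tail (4). Its exponent is four times that of the ETCE, and $4-\alpha$ times the largest exponent that Eq. (3) can produce from an equal-time spectrum with the correct tail. A null hypothesis based on (3) therefore overestimates the number of distant noise eigenvalues by a factor which grows like a power of $R$.

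### B. Open problems

The limit $N\to\infty$ is taken before $R\to\infty$, and no rate is proven for either. In particular, (4) does not quantify the error of the free Lévy curves at moderate $R$. It would also be useful to obtain: (i) a pointwise version of (4) for the density; (ii) the behavior of $\mu$ near zero for $r>1$; (iii) the corresponding tails for returns with variance sectors or autoregressive dynamics.

## APPENDIX: SMALL SINGULAR VALUES

Fix $z\ne0$. Constants may depend on $z$. The only property of $\mathbf D$ used here is $\|\mathbf D\|\le1$.

### 1. The least singular value

**Lemma 1.** *There is $L$ such that $\mathbb P(\|\mathbf A^{-1}\|>N^L)\to0$.*

*Proof.* The determinant of $\mathbf A$ is a polynomial in the entries and their conjugates, equal to $z^N$ at $\mathbf X=0$. So it is almost surely nonzero. Put
$$\mathbf F=\mathbf A^{-1},\quad \mathbf U=\mathbf F\mathbf X\mathbf D,\quad \mathbf V=\mathbf D\mathbf X^\dagger\mathbf F,\quad \mathbf W=\mathbf D+\mathbf D\mathbf X^\dagger\mathbf F\mathbf X\mathbf D.$$
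As in [4, 5], linearize: $\det\mathbf A=\det\left(\begin{smallmatrix}z&\mathbf X\\\mathbf D\mathbf X^\dagger&1\end{smallmatrix}\right)$.

Write $X_{ia}=\varrho\omega$ with $\varrho\ge0$ and $|\omega|=1$. Changing $\varrho$ to $\varrho+s$ adds two rank-one terms to the block matrix. It multiplies the determinant by
$$1-s\,(\omega V_{ai}+\bar\omega U_{ia})+s^2\,(U_{ia}V_{ai}-F_{ii}W_{aa}). \tag{A1}$$

As a polynomial in $\varrho$, the determinant has at most two roots, and they depend only on $\omega$ and the other entries. By (1), all entries are at most $N^{L_1}$ with probability tending to one, for a suitable $L_1$. The density of an entry is at most $CT^{2/\alpha}$. For large $L_2$, a union bound then shows that, with probability tending to one, every $\varrho$ is at distance at least $N^{-L_2}$ from its roots.

On this event both coefficients in (A1) are bounded by $N^{O(1)}$, for all $i$ and $a$. Moreover,
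$$\sum_a\big(X_{ia}V_{ai}+\overline{X_{ia}}\,U_{ia}\big)=(\mathbf c\mathbf F+\mathbf F\mathbf c)_{ii}=2(zF_{ii}-1),$$
so $|F_{ii}|\le N^{O(1)}$. Also, $|W_{aa}|\le N^{O(1)}(1+\|\mathbf F\|)$.

The numbers $\bar\omega U_{ia}$ and $\omega V_{ai}$ thus have a sum bounded by $N^{O(1)}$ and a product bounded by $N^{O(1)}(1+\|\mathbf F\|)$. Hence $|U_{ia}|\le N^{O(1)}(1+\|\mathbf F\|)^{1/2}$. The identity $z\mathbf F=1+\mathbf U\mathbf X^\dagger$ now gives $\|\mathbf F\|\le N^{O(1)}(1+\|\mathbf F\|)^{1/2}$, which proves the claim. ∎

### 2. The number of small singular values

**Lemma 2.** *For $0<\eta<1$, one has $\mathbb E\,\nu_{N,z}([0,\eta])\le C\max(\eta,1/N)^{\alpha/20}$.*

The proof adapts the row-distance method of Tao and Vu [15]. It uses Kleitman's theorem [16]: given $\ell$ vectors of norm at least $d$ in a Hilbert space, at most $\binom{\ell}{\lfloor\ell/2\rfloor}$ of their $2^\ell$ signed sums lie in any open ball of radius $d$.

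*Proof.* One may assume $\eta\le|z|/2$. Put
$$\phi=\max(\eta,1/N)^{\alpha/20},\qquad k=\lceil\phi N\rceil,\qquad \zeta=\eta^{1/3}.$$
Let $n_0$ be the number of singular values of $\mathbf A$ in $[0,\eta]$, and let $\Omega=\{n_0>2k,\ s_{k+1}(\mathbf X)\le1/\zeta\}$. By (11),
$$\mathbb E[n_0/N;\Omega^{\mathrm c}]\le C\phi+C\zeta^\kappa/\phi\le C\phi. \tag{A2}$$

*Removing a row.* Let $x$ be row $i$ of $\mathbf X$, let $\mathbf X'$ consist of the other rows, and put $\mathbf A'=z-\mathbf X'\mathbf D\mathbf X'^\dagger$. Let $\mathbf P$ project onto the right singular vectors of $\mathbf A'$ with singular values at most $\eta$. The matrix $\mathbf Y=\mathbf D\mathbf X'^\dagger\mathbf P$ is independent of $x$.

On $\Omega$, the rank of $\mathbf P$ is at least $n_0-1\ge2k$. Every $f$ in its range satisfies $\|\mathbf X'\mathbf Yf\|\ge|z|\|f\|/2$. Since $s_{2k}(\mathbf X'\mathbf Y)\le s_{k+1}(\mathbf X')s_k(\mathbf Y)$, it follows that $s_k(\mathbf Y)\ge|z|\zeta/2$ on $\Omega$.

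Next, use the variational formula
$$\frac1{[(\mathbf A\mathbf A^\dagger+\eta^2)^{-1}]_{ii}}=\min_{f_i=1}\big(\|f^\dagger\mathbf A\|^2+\eta^2\|f\|^2\big).$$
Let $f'$ be $f$ without its $i$-th coordinate. Deleting that coordinate from $f^\dagger\mathbf A$ and multiplying by $\mathbf P$ gives $-x\mathbf Y+f'^\dagger\mathbf A'\mathbf P$. Thus $\|x\mathbf Y\|\le\|f^\dagger\mathbf A\|+\eta\|f'\|$, and the minimum is at least $\eta^2+\|x\mathbf Y\|^2/2$. On $\Omega$, therefore,
$$\eta^2[(\mathbf A\mathbf A^\dagger+\eta^2)^{-1}]_{ii}\le\frac{\eta^2}{\eta^2+c\zeta^2\|x\mathbf Q\|^2}\le C\eta^{2/3}+\mathbf 1\{\|x\mathbf Q\|\le\zeta\}. \tag{A3}$$
Here $\mathbf Q$ projects onto the first $k$ left singular vectors of $\mathbf Y$, and is independent of $x$. (If $\mathbf Y$ has fewer than $k$ rows or columns, $\Omega$ is empty.)

*Small-ball estimate.* Condition on $\mathbf Q$. Since $\sum_aQ_{aa}=k$ and $Q_{aa}\le1$, at least $k/2$ rows of $\mathbf Q$ have norm at least $\sqrt{k/(2T)}\ge c\sqrt\phi$.

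Let $\tilde x$ be the difference of two independent copies of $x$. Let $\ell$ count the indices $a$ of those rows for which $c\sqrt\phi\,|\tilde x_a|\ge3\zeta$. This variable is binomial, and (1) gives
$$\mathbb E\ell\ge c\phi\min\big(N,(\sqrt\phi/\zeta)^\alpha\big).$$
The coordinates of $\tilde x$ are independent and symmetric. Applying Kleitman's theorem to their signs yields
$$\mathbb P(\|x\mathbf Q\|\le\zeta)^2\le\mathbb P(\|\tilde x\mathbf Q\|\le2\zeta)\le C\,\mathbb E(1+\ell)^{-1/2}\le C(\mathbb E\ell)^{-1/2}.$$
Consequently,
$$\mathbb P(\|x\mathbf Q\|\le\zeta)\le C(\phi N)^{-1/4}+C\phi^{-1/2}\eta^{\alpha/12}\le C\phi.$$

The left side of (A3), summed over $i$, is at least $n_0/2$. Hence $\mathbb E[n_0/N;\Omega]\le C\phi$, which together with (A2) proves the lemma. ∎

### 3. Uniform integrability

On the event $\|\mathbf A^{-1}\|\le N^L$, and for fixed $\eta_0<1$ and large $N$,
$$\int_{[0,\eta_0]}|\log s|\,\nu_{N,z}(\mathrm ds)\le|\log\eta_0|\,\nu_{N,z}([0,\eta_0])+\int_{N^{-L}}^{\eta_0}\nu_{N,z}([0,\eta])\,\frac{\mathrm d\eta}\eta.$$
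By Lemma 2, the right side has expectation at most
$$C\eta_0^{\alpha/20}(1+|\log\eta_0|)+CN^{-\alpha/20}\log N.$$
This vanishes as $N\to\infty$ and then $\eta_0\to0$. Lemma 1 and Markov's inequality give the uniform integrability required in Sec. II C 1.
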